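# Depth Removes the Bad Basins of GANs: A Threshold at the Data Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global landscape results for GANs usually rely on a special loss or an unrestricted discriminator. We show that the generator alone can make the landscape benign, and we find the depth at which this becomes possible. We study residual generators with Gaussian noise injection in dimension $d$. At depth $d\cdot\mathrm{polylog}(d/\varepsilon)$, one explicit architecture has only $\varepsilon$-optimal stationary points. This holds for all the standard separable and relativistic losses, every class of Lipschitz discriminators, and every data distribution on the unit ball, including singular ones. The depth is optimal up to logarithms. Below depth $d/(100\log 2nd)$, every normalized training set of $n$ points admits a consistent loss with a basin that drops all of its modes, even if the width is unlimited. For the deep architecture, we also prove that simultaneous gradient descent-ascent in function space reaches a near-optimal last iterate in polynomially many steps from any initialization, when the discriminator's objective is strongly concave.

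## 1 Introduction

A generative adversarial network (GAN) [1] learns a distribution by minimizing a loss defined by a discriminator. Its theory has a statistical part and an optimization part, and the two ask for different discriminators.

Statistical theory asks for a restricted class, since unrestricted discriminators do not generalize [2]. Optimization theory handles restricted classes near an equilibrium [3, 4]. Its global results mostly need a powerful or specially designed discriminator.

Sun, Fang and Schwing [5] studied the global landscape of the empirical loss when the discriminator may be any continuous function. They proved that separable losses have exponentially many bad basins, and that relativistic losses with a fixed pairing of real and generated points have none. In training, however, the discriminator is restricted, the pairs are redrawn, and the generator receives fresh noise. The broader question behind their work therefore remains: *can a GAN be free of bad basins whatever data and discriminator are used?*

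We answer this question for residual generators with noise injection. Up to logarithms, the answer is yes exactly when the depth reaches the data dimension. Table 1 compares this with earlier results.

**Table 1: Representative global results.**

| Work | Loss and discriminator | Data | Conclusion |
|---|---|---|---|
| [5] | fixed pairing, unrestricted discriminator | finite set | no bad basin |
| [6, 7] | Coulomb kernel | bounded densities | the flow converges |
| [8] | kernel loss with trainable particle weights | includes finite sets | near-optimal local minima |
| This work | any Lipschitz discriminator class | any law on the ball | threshold at depth $\tilde\Theta(d)$ |

**Challenges and our solutions.** We regard the layers as successive decisions and compare them with a path that is steered to a data point. The comparison is the performance difference identity of reinforcement learning [9]. The obstacle is that each layer solves a nonconvex problem, so stationarity leaves a curvature error in every layer. At depth $\tilde O(d)$, bounding these errors separately gives nothing useful. We instead bound the curvature in one layer by the *gradient in the next layer*. After summation, the first-order terms absorb the errors. The lower bound uses a different fact: in high dimension, one noisy step is nearly orthogonal to any given direction, whatever its length.

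**Our contributions.**

- *Can width or noise remove bad basins at small depth?* No. Theorem 1 gives a mode-dropping basin for both separable and relativistic losses when the depth is below $d/\log(nd)$, up to a constant.
- *Can depth remove them?* Yes. By Theorem 2, depth $\tilde O(d)$ makes every stationary point near-optimal. The data are not smoothed, and the accuracy enters the depth only through logarithms. Theorem 3 gives the same result at finite width.
- *Does training benefit?* Yes. Stochastic gradient descent against an optimal discriminator becomes near-optimal from every initialization (Corollary 1). In function space, simultaneous updates give a polynomial last-iterate bound (Theorem 4).

Appendix A discusses further related work.

## 2 Shallow and Deep Generators

Write $\mu[r]=\int r\,d\mu$. The data distribution $\nu$ is a probability measure on the closed unit ball of $\mathbb R^d$.

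**Losses.** For a scalar function $h$ and a discriminator $f$, put

$$
\ell_f(y)=\mathbb E_{x\sim\nu}h(f(x))+h(-f(y))
\qquad\text{or}\qquad
\ell_f(y)=\mathbb E_{x\sim\nu}h\big(f(x)-f(y)\big). \tag{1}
$$

These are the *separable* and the *relativistic* [10] forms. A discriminator class $\mathcal F$ defines the loss $\Phi(\mu)=\sup_{f\in\mathcal F}\mu[\ell_f]$. The choice $h(t)=-\log(1+e^{-t})$ gives JS-GAN and RS-GAN, and $h(t)=t$ gives W-GAN. Our positive landscape results use only the following property.

**Assumption 1.** $\Phi(\mu)=\sup_{\ell\in\mathcal L}\mu[\ell]$, where $\mathcal L$ is a nonempty family of 1-Lipschitz functions with $\sup_{\ell\in\mathcal L}\ell(0)<\infty$.

After scaling, this covers the logistic, hinge and linear losses with any uniformly Lipschitz discriminators, such as spectrally normalized networks. It covers least squares if the discriminators are also bounded. Penalties that do not depend on the generator are allowed. The class need not be convex.

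**Generators.** An *architecture* of depth $K$ consists of residual bounds $b_k\ge0$ and noise levels $s_k>0$, for $0\le k<K$. A *generator* is a tuple $u=(u_k)$ of Borel maps $u_k:\mathbb R^d\to\mathbb R^d$ with $|u_k|\le b_k$. It computes

$$
Y_0=0,\qquad Y_{k+1}=Y_k+u_k(Y_k)+s_k\xi_k, \tag{2}
$$

where the $\xi_k\sim N(0,I_d)$ are independent. Let $\mu_u$ be the law of $Y_K$. Only this output is shown to the discriminator, and we study $u\mapsto\Phi(\mu_u)$.

Allowing all Borel maps models unlimited width. The usual shallow model corresponds to $K=2$, $b_0=0$ and negligible $s_1$. There $Y_1$ is the latent variable, and each generated point moves freely.

**Definition 1.** A generator $u$ is *stationary* in a convex set $\mathcal U$ if, for every $u'\in\mathcal U$, the right derivative of $t\mapsto\Phi(\mu_{u+t(u'-u)})$ at $0$ is nonnegative. By default, $\mathcal U$ contains all generators.

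These derivatives exist (Lemma 1). Every local minimum is stationary.

**Definition 2.** A nonempty set $\mathcal S$ of generators is a *basin* if the loss is constant on $\mathcal S$ and, for some $\rho>0$, every generator outside $\mathcal S$ within uniform distance $\rho$ of a member of $\mathcal S$ has strictly larger loss.

No continuous path with non-increasing loss can leave a basin. In particular, the members of a sub-optimal basin are not global-min-reachable in the sense of [5].

## 3 Landscape Analysis: Intuition and a One-Layer Estimate

**What a layer sees.** Fix a reward $r$, which one may think of as $-\ell_f$. Define

$$
V_K=r,\qquad Q_k(m)=\mathbb E\,V_{k+1}(m+s_k\xi),\qquad V_k(y)=Q_k(y+u_k(y)),
$$

where $\xi\sim N(0,I_d)$. Then $V_0(0)=\mu_u[r]$. Each $Q_k$ is smooth, since it is a Gaussian convolution. The gradient received by layer $k$ at input $y$, and its *stationarity gap*, are

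$$
g_k(y)=\nabla Q_k(y+u_k(y)),\qquad
\Gamma_k(y)=b_k|g_k(y)|-\langle g_k(y),u_k(y)\rangle\ge0 .
$$

Let $X_{k+1}=X_k+v_k+s_k\xi_k$ be another process, with $v_k$ a bounded function of $X_k$. Telescoping gives the performance difference identity [9]:

$$
\mathbb E\,r(X_K)-\mathbb E\,V_j(X_j)
=\sum_{k=j}^{K-1}\mathbb E\big[Q_k(X_k+v_k)-V_k(X_k)\big]. \tag{3}
$$

**Why depth helps.** Suppose the reward is high near a missing mode. The last layer draws in the inputs whose noise has a fair chance of reaching that region. The preceding layer then sees a larger region of high value and enlarges it again. If the region eventually reaches the start of the network, the generator recovers the mode.

**Why the threshold is $d$.** The next claim limits how much one layer can enlarge a ball.

**Claim 1.** If $|m|>\rho$, then for every $s>0$,

$$
\mathbb P(|m+s\xi|\le\rho)\le\exp\!\Big(-\frac d2\Big(1-\frac{\rho^2}{|m|^2}\Big)\Big).
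$$

*Proof.* The ray from $m$ in direction $\xi$ meets the ball only if the cosine of the angle between $\xi$ and $-m$ is at least $t=(1-\rho^2/|m|^2)^{1/2}$. The corresponding spherical cap has measure at most $e^{-dt^2/2}$ [11]. ∎

Heuristically, one layer multiplies the radius by at most $1+\tilde O(1/d)$, so doubling it takes about $d$ layers. Theorem 1 makes this obstruction rigorous. Theorem 2 shows that geometrically decreasing noise attains the same rate.

## 4 Main Theoretical Results

### 4.1 Landscape Results in Function Space

Call a loss *consistent* if $\nu$ is its unique minimizer.

**Theorem 1 (small depth has bad basins).** Let $h$ be concave and $C^1$ near $0$, with $h'(0)>0$, and take either form in (1). Let $\nu$ be supported on points $x_1,\dots,x_n$ with $\frac12\le|x_i|\le1$. Take any architecture with $\sum_k(b_k+s_k)\le d$ and

$$
1\le K\le \frac{d}{100\log(2nd)} .
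$$

Then there is a discriminator class whose loss is consistent, satisfies Assumption 1, and has a basin $\mathcal S$ such that every $u\in\mathcal S$ satisfies

$$
\Phi(\mu_u)\ge\Phi(\nu)+c_h,\qquad
\mathbb P\big(\min_i|Y_K-x_i|<0.2\big)\le d^{-9}.
$$

The constant $c_h>0$ depends only on $h$.

*Remark 1.* The basin is sub-optimal whenever the architecture can fit the data to accuracy better than $c_h$. The relativistic case does not contradict [5], where the discriminator is unrestricted and the pairs are fixed.

We now define the deep architecture. Let $\varepsilon\in(0,\frac12]$ and let $A$ be a sufficiently large absolute constant. Set

$$
\Lambda=A\log\frac d\varepsilon,\qquad
\delta=\frac1{256\Lambda},\qquad
\gamma=\frac{\delta^2}{200(d+\Lambda)},
$$

$$
b_k=8\gamma(1-\gamma)^k,\qquad s_k=\frac{b_k}{\delta},\qquad
K=\Big\lceil\frac1\gamma\log\frac8\varepsilon\Big\rceil. \tag{4}
$$

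Thus $K=O(d\log^4(d/\varepsilon))$, and $K=O(d\log^2 d)$ as $d\to\infty$ with $\varepsilon$ fixed.

**Theorem 2 (large depth has none).** Take architecture (4). For every loss satisfying Assumption 1, every $\nu$ on the unit ball, and every stationary generator $u$,

$$
\Phi(\mu_u)\le\Phi(\nu)+\varepsilon .
$$

*Remark 2.* The architecture depends only on $d$ and $\varepsilon$. For a fixed small $\varepsilon$, the least depth that gives this guarantee, among the architectures of Theorem 1, lies between $\Omega(d/\log d)$ and $O(d\log^2d)$.

The proofs are in Appendices B and C.

### 4.2 Landscape Results in Parameter Space

Consider layers with fixed hidden units and trainable output weights:

$$
u_k(y)=\sum_{j=1}^Np_{kj}(y)\,w_{kj},\qquad |w_{kj}|\le b_k .
$$

Write $\mu_w$ for the output law.

**Assumption 2.** For each $k$, the functions $p_{kj}$ are nonnegative, Lipschitz, and sum to one. If $\{p_{kj}>0\}$ meets the ball $\{|y|\le3\}$, its diameter is at most $b_k$.

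Piecewise linear hat functions on a fine grid, with one extra unit for the exterior, satisfy this with $N=(d/\varepsilon)^{O(d)}$.

**Theorem 3.** Take architecture (4). Under Assumptions 1 and 2, every stationary weight vector $w$ satisfies $\Phi(\mu_w)\le\Phi(\nu)+\varepsilon$.

**Corollary 1.** In the setting of Theorem 3, suppose that an optimal discriminator is available at each step. Run $T$ steps of projected stochastic gradient descent from any initialization, using step size $T^{-1/2}$ and backpropagation through one fresh sample. For a uniformly chosen iterate $w$,

$$
\mathbb P\big(\Phi(\mu_w)\ge\Phi(\nu)+2\varepsilon\big)\to0\qquad\text{as }T\to\infty .
$$

Both results are proved in Appendix D.

### 4.3 Convergence of Gradient Descent-Ascent

Now let the discriminator be trained together with the generator. Its parameter $a$ lies in a closed convex subset $\mathcal A$ of a Hilbert space, and $\Phi(\mu)=\max_{a\in\mathcal A}\mu[\ell_a]$.

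**Assumption 3.** Each $\ell_a$ is 1-Lipschitz and bounded in absolute value by 1. For each $y$, the map $a\mapsto\ell_a(y)$ is $C^2$, with $|\nabla_a\ell_a(y)|\le1$ and $-I\preceq\nabla_a^2\ell_a(y)\preceq-\lambda I$ for a fixed $\lambda\in(0,1]$.

After scaling, this holds for JS-GAN, RS-GAN, least squares and W-GAN with weight decay, when $f_a$ is linear in bounded Lipschitz features and $\mathcal A$ is a ball.

Let $\mu_t=\mu_{u^t}$ and compute $g_k^t$ from $u^t$ and the reward $r_t=-\ell_{a_t}$. With $\Pi$ denoting projection, the simultaneous updates are

$$
a_{t+1}=\Pi_{\mathcal A}\big(a_t+\mu_t[\nabla_a\ell_{a_t}]\big),\qquad
u_k^{t+1}(y)=\Pi_{\{|v|\le b_k\}}\big(u_k^t(y)+\eta s_k^2g_k^t(y)\big). \tag{5}
$$

The second rule is the usual particle update, applied to every layer.

**Theorem 4.** Take architecture (4) and $\eta=\lambda^3/5$. Under Assumption 3, for every $\nu$, every initialization and every $T\ge1$,

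$$
\Phi(\mu_T)\le\Phi(\nu)+\varepsilon+C_\lambda K\,T^{-1/4},
$$

where $C_\lambda$ is bounded by a polynomial in $1/\lambda$.

The proof is in Appendix E.

### 4.4 Discussion of Implications

In supervised learning, enough width removes bad basins [12]. Theorems 1 and 2 show a different picture for GANs: unlimited width does not suffice, while depth with noise injection does. The threshold is the same for separable and relativistic losses.

The results have three limits. First, Theorem 1 is a worst-case statement about discriminators, for generators of the form (2). Special losses can behave well at small depth. Second, the width in Theorem 3 is exponential in $d$. That theorem includes approximation of every law on the ball in Wasserstein distance. Third, (5) also updates inputs that the generator rarely visits. Theorem 4 therefore counts iterations, not samples, and Corollary 1 gives no rate.

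## 5 Conclusion

For residual generators with Gaussian noise injection, depth $\tilde\Theta(d)$ is necessary and sufficient to exclude bad basins uniformly over data and Lipschitz discriminators. At that depth, gradient training also reaches near-optimal loss from every initialization. It remains open which structure in the data or discriminator permits polynomial width at this depth.

## References

[1] I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.

[2] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). ICML, 2017.

[3] L. Mescheder, A. Geiger, S. Nowozin. Which training methods for GANs do actually converge? ICML, 2018.

[4] Y. Huang, A. Gokaslan, V. Kuleshov, J. Tompkin. The GAN is dead; long live the GAN! A modern GAN baseline. NeurIPS, 2024.

[5] R. Sun, T. Fang, A. Schwing. Towards a better global loss landscape of GANs. NeurIPS, 2020.

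[6] S. Boufadène, F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800.

[7] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

[8] T. J. Logarajah, J. Knoblauch, L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.

[9] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[10] A. Jolicoeur-Martineau. The relativistic discriminator: a key element missing from standard GAN. ICLR, 2019.

[11] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[12] D. Li, T. Ding, R. Sun. On the benefit of width for neural networks: disappearance of bad basins. arXiv:1812.11039.

[13] Q. Lei, J. Lee, A. Dimakis, C. Daskalakis. SGD learns one-layer networks in WGANs. ICML, 2020.

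[14] Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910.

[15] T. Karras, S. Laine, T. Aila. A style-based generator architecture for generative adversarial networks. CVPR, 2019.

[16] P. Kidger et al. Neural SDEs as infinite-dimensional GANs. ICML, 2021.

[17] Y. Song, S. Ermon. Generative modeling by estimating gradients of the data distribution. NeurIPS, 2019.

[18] J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.

[19] M. Zhou, J. Lu. A policy gradient framework for stochastic optimal control problems with global convergence guarantee. arXiv:2302.05816.

[20] D. Sethi, D. Šiška. Mirror descent for constrained stochastic control problems. arXiv:2506.02564.

[21] G. Swamy, S. Choudhury, J. A. Bagnell, Z. S. Wu. Inverse reinforcement learning without reinforcement learning. ICML, 2023.

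[22] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.

[23] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

[24] T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.

## Appendix A: Related Work

**Global analysis of GAN losses.** Besides [5], global results are known for special generators [13] and for the Coulomb loss [6, 7]. For smoother Riesz kernels, [7] proves local convergence. Trainable particle weights improve the landscape of kernel losses [8], while the sliced Wasserstein loss has stable spurious critical points [14]. Each of these works concerns a particular family of losses. Theorem 2 uses one generator for all losses satisfying Assumption 1.

**Noise injection.** Layerwise noise is used in StyleGAN [15], and (2) is a discrete form of the generator in [16]. Geometric noise schedules are standard in score-based models [17]. Unlike those models, our generator receives no supervision at intermediate layers.

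**Policy gradient.** This literature is the closest in method. Bhandari and Russo [18] exclude sub-optimal stationary points when the one-step problems have none. Zhou and Lu [19] and Sethi and Šiška [20] prove global convergence in continuous time, under convexity conditions on the Hamiltonian. Their setting corresponds to infinite depth, where the one-step curvature error vanishes. Comparison along an expert's path also underlies results on adversarial imitation [21]. We borrow that comparison. The new ingredients are the curvature estimate (9), which handles nonconvex one-step problems at nearly linear depth, and the matching lower bound.

## Appendix B: Proof of Theorem 1 (Small Depth)

The hypotheses imply $K\le d/100$, $d\ge100$ and $\log n\le d/100$. Put $\mathcal X=\{x_1,\dots,x_n\}$, $\kappa=1/(20K)$ and $\tau=d^{-10}$.

**Step 1: A region that the noise rarely leaves.** Since $ne^{-d/8}<1$, the spherical cap bound gives a unit vector $\omega$ with $\langle\omega,x_i\rangle\le|x_i|/2$ for all $i$. The ray $\mathbb R_+\omega$ is then at distance at least $\sqrt3/4>0.4$ from $\mathcal X$. Let $B_k=\sum_{j\ge k}b_j$ and $\rho_k=0.4-0.2k/K$, and define

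$$
S_k=\big\{y:\ \operatorname{dist}(y+B_k\omega,\mathcal X)\ge\rho_k,\ \ |\langle y,\omega\rangle+B_k|\le(k+1)d^2\big\}.
$$

Then $0\in S_0$. We claim that

$$
y\in S_k,\quad |v-b_k\omega|\le\kappa
\quad\Longrightarrow\quad
\mathbb P(y+v+s_k\xi\notin S_{k+1})\le\tau. \tag{6}
$$

The vector $m=y+v+B_{k+1}\omega-x_i$ satisfies $|m|\ge\rho_k-\kappa=\rho_{k+1}+0.15/K$. Hence $1-\rho_{k+1}^2/|m|^2\ge1/(3K)$. By Claim 1, the first condition defining $S_{k+1}$ fails with probability at most $ne^{-d/(6K)}\le\tau/2$. The second fails only if $s_k|\langle\xi,\omega\rangle|>d^2/2$. As $s_k\le d$, this has probability at most $2e^{-d^2/8}\le\tau/2$. This proves (6).

**Step 2: The discriminator class.** Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and set

$$
\psi_0(y)=\tfrac1{10}\operatorname{clip}\big(\langle y,\omega\rangle/d^3\big),\qquad
\psi(y)=\psi_0(y)+\max\{0,\,1-5\operatorname{dist}(y,\mathcal X)\}.
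$$

Choose $\alpha>0$ so that $6\alpha h'(0)\le1$ and $h'/h'(0)\in[0.9,1.1]$ on $[-3\alpha,3\alpha]$. Let $\mathcal F$ consist of $f=\alpha\psi$ and all functions whose supremum norm and Lipschitz constant are at most $\alpha/10$. Assumption 1 holds.

Let $J_0$ be the value given by the zero discriminator. Concavity of $h$ gives

$$
\mu[\ell_{f'}]\le J_0+h'(0)\big(\nu[f']-\mu[f']\big)\qquad(f'\in\mathcal F). \tag{7}
$$

So $\Phi(\nu)=J_0$. If $\mu\ne\nu$, some bounded Lipschitz $f'$ has $\nu[f']>\mu[f']$, and a small multiple of it gives a value above $J_0$. The loss is therefore consistent.

For both forms in (1), we can write $\ell_f=\text{const}-\alpha h'(0)\,r$ with $r=\chi\circ\psi$. Here $\chi(0)=0$ and $\chi'\in[0.9,1.1]$ on $[-1.1,1.1]$. Put $r^0=\chi\circ\psi_0$. Then $|r|,|r^0|\le2$, and $r=r^0$ on $S_K$.

**Step 3: A constrained optimum.** Let $U_k(y)=\{v:|v|\le b_k,\ |v-b_k\omega|\le\kappa\}$ for $y\in S_k$, and $U_k(y)=\{v:|v|\le b_k\}$ otherwise. Define backwards

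$$
V_K=r,\qquad Q_k(m)=\mathbb E\,V_{k+1}(m+s_k\xi),\qquad V_k(y)=\max_{v\in U_k(y)}Q_k(y+v).
$$

Since $Q_k$ is continuous, the maximizers admit a Borel selection. Let $\mathcal S$ contain all generators for which $u_k(y)$ is such a maximizer for almost every $y$. For $k=0$, "almost every" refers to the single point $y=0$.

**Step 4: The added constraint is inactive.** Let $Q_k^0,V_k^0$ be the value functions for the reward $r^0$ and the generator $u_k\equiv b_k\omega$. Explicitly,

$$
Q_k^0(m)=\mathbb E\,r^0\Big(m+B_{k+1}\omega+\sum_{j\ge k}s_j\xi_j\Big).
$$

This is a non-decreasing function of $\langle m,\omega\rangle$, so $b_k\omega$ maximizes $Q_k^0(y+\cdot)$ on $U_k(y)$. Backward induction using (6) gives, for $y\in S_k$ and $v\in U_k(y)$,

$$
|Q_k-Q_k^0|(y+v)\le4(K-k)\tau,\qquad |V_k-V_k^0|(y)\le4(K-k)\tau .
$$

For these $y$ and $v$, we have $|\langle y+v,\omega\rangle+B_{k+1}|\le d^3/2$. The remaining noise has standard deviation at most $d$ along $\omega$. The clipping is thus inactive with probability at least $1/2$, and the slope of $Q_k^0$ along $\omega$ is at least $1/(25d^3)$.

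Suppose also that $|v-b_k\omega|\ge\kappa/2$. Since $|v|\le b_k\le d$,

$$
b_k-\langle v,\omega\rangle\ge\frac{|v-b_k\omega|^2}{2b_k}\ge\frac{\kappa^2}{8d}.
$$

It follows that

$$
Q_k^0(y+b_k\omega)-Q_k^0(y+v)\ge\frac{\kappa^2}{200d^4}\ge\frac1{8d^6}>8K\tau .
$$

So $v$ does not maximize $Q_k(y+\cdot)$. On $S_k$, every maximizer lies within $\kappa/2$ of $b_k\omega$.

**Step 5: $\mathcal S$ is a basin.** Let $u\in\mathcal S$. By (6), $\mathbb P(Y_K\notin S_K)\le K\tau\le d^{-9}$. This gives the mode-dropping bound, and also $\mu_u[|\psi|]\le0.2$. Since $\psi\ge0.9$ on $\mathcal X$,

$$
\mu_u[\ell_f]-J_0\ge\alpha h'(0)(0.9\cdot0.9-1.1\cdot0.2)\ge\tfrac12\alpha h'(0)=:c_h .
$$

By (7), every other discriminator gives at most $J_0+\alpha h'(0)/5$. Hence $\Phi(\mu_u)=\mu_u[\ell_f]$. This is constant on $\mathcal S$, because $\mu_u[r]=V_0(0)$.

Now let $u'$ be within uniform distance $\kappa/2$ of $u$. By Step 4, $u'_k(y)\in U_k(y)$ almost everywhere. Apply (3) to the process generated by $u'$. Every term is nonpositive, and the inputs of layers $k\ge1$ have positive densities. Thus $\mu_{u'}[r]\le V_0(0)$, with equality only if $u'\in\mathcal S$. For $u'\notin\mathcal S$ we obtain

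$$
\Phi(\mu_{u'})\ge\mu_{u'}[\ell_f]>\mu_u[\ell_f]=\Phi(\mu_u).\qquad∎
$$

## Appendix C: Proof of Theorem 2 (Large Depth)

We reduce the loss to a single reward, construct a reference path, and compare the generator with that path.

### C.1 Reduction to One Reward

**Lemma 1.** Under Assumption 1, the derivatives in Definition 1 exist. If $u$ is stationary in $\mathcal U$, there is a 1-Lipschitz reward $r$ such that

1. $\Phi(\mu_u)-\Phi(\nu)\le\nu[r]-\mu_u[r]$;
2. $\sum_k\mathbb E\langle g_k(Y_k),u'_k(Y_k)-u_k(Y_k)\rangle\le0$ for every $u'\in\mathcal U$.

*Proof.* Put $z_k=(u'_k-u_k)(Y_k)/s_k$, which is bounded. Relative to the path law of $u$, the path law of $u+t(u'-u)$ has density

$$
\exp\Big(t\sum_k\langle z_k,\xi_k\rangle-\frac{t^2}2\sum_k|z_k|^2\Big).
$$

Expand this in $L^2$ and use $|\ell(y)-\ell(0)|\le|y|$. Uniformly over 1-Lipschitz $\ell$, we get

$$
\mu_{u+t(u'-u)}[\ell]=\mu_u[\ell]+tD(\ell,u')+O(t^2),\qquad
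D(\ell,u')=\mathbb E\Big[\ell(Y_K)\sum_k\langle z_k,\xi_k\rangle\Big].
$$

Replace $\mathcal L$ by its closed convex hull for locally uniform convergence. By dominated convergence, this does not change $\Phi$, and both $\mu_u[\ell]$ and $D(\ell,u')$ are continuous in $\ell$. The set $\{\ell\in\mathcal L:\mu_u[\ell]\ge\Phi(\mu_u)-1\}$ is compact by Arzelà–Ascoli. So the set $\mathcal L_0$ of maximizers is nonempty, convex and compact. The uniform expansion then shows that the right derivative of the loss is $\max_{\ell\in\mathcal L_0}D(\ell,u')$.

The function $D$ is continuous and affine in each argument. Stationarity and Sion's minimax theorem give one $\ell^*\in\mathcal L_0$ with $D(\ell^*,u')\ge0$ for all $u'\in\mathcal U$. Set $r=-\ell^*$. Part 1 follows from $\Phi(\nu)\ge\nu[\ell^*]$. Part 2 follows from $\mathbb E[r(Y_K)\xi_k\mid Y_k]=s_kg_k(Y_k)$. ∎

### C.2 A Reference Path

From now on we use architecture (4), and $C$ denotes an absolute constant independent of $A$. Direct computation gives

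$$
\sum_kb_k\le8,\qquad d\sum_ks_k^2\le\frac{64\gamma d}{\delta^2}\le1,\qquad s_{K-1}\le\frac\varepsilon{100}. \tag{8}
$$

Also $Ke^{-\Lambda/2}/\varepsilon\le CA^3(d/\varepsilon)^{2-A/2}$. Since $d/\varepsilon\ge2$, choosing $A$ large makes $Ke^{-\Lambda/2}$ an arbitrarily small multiple of $\varepsilon$, uniformly in $d$ and $\varepsilon$.

Fix $|x|\le1$. Define $X_0=0$ and $X_{k+1}=X_k+v_k+s_k\xi_k$, where $v_k$ is the projection of $2\gamma(x-X_k)$ onto the ball of radius $b_k/2$. This path uses only half of the allowed residual. It depends on neither the generator nor the reward.

**Lemma 2.** We have $\mathbb P(\max_k|X_k|>3)\le Ke^{-\Lambda}$ and $\mathbb E|X_K-x|\le3\varepsilon/8$.

*Proof.* Let $\tilde X$ be the same process without projection, and put $Z_k=(\tilde X_k-x)/(1-\gamma)^k$. Then

$$
Z_{k+1}=\frac{1-2\gamma}{1-\gamma}Z_k+\frac{8\gamma}{\delta(1-\gamma)}\xi_k .
$$

The first coefficient lies in $[0,1-\gamma]$. So $Z_k$ is an isotropic Gaussian whose mean has norm at most 1 and whose coordinate variance is at most $64\gamma/\delta^2=0.32/(d+\Lambda)$.

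Gaussian concentration gives $\mathbb P(|\xi|>\sqrt d+\sqrt{2\Lambda})\le e^{-\Lambda}$, and $(\sqrt d+\sqrt{2\Lambda})^2\le3(d+\Lambda)$. Hence $|Z_k|\le2$ for all $k$, outside an event of probability at most $Ke^{-\Lambda}$.

When these bounds hold, the projection is never active. Then $X=\tilde X$, $|X_k|\le3$, and $|X_K-x|\le2(1-\gamma)^K\le\varepsilon/4$. By (8), $\|X_K-x\|_{L^2}\le6$. The exceptional event therefore contributes at most $6\sqrt{Ke^{-\Lambda}}\le\varepsilon/8$ to the expectation. ∎

### C.3 The Main Inequality

Let $H_k(y)=\sup_{|m-y|\le2b_k}\|\nabla^2Q_k(m)\|_{\rm op}$.

**Lemma 3.** For every generator $u$, every 1-Lipschitz reward $r$ and every $|x|\le1$,

$$
r(x)-\mu_u[r]\le\sum_{k<K}\mathbb E\big[\Gamma_k(X_k)-6b_k^2H_k(X_k)\big]+\frac\varepsilon2 .
$$

*Proof.* By (8), $|V_k-r|\le9$ and $|Q_k-r|\le9$ everywhere. For a unit vector $\theta$ and any constant $c$, differentiating the Gaussian density gives

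$$
s_k\,\partial_\theta Q_k(m)=\mathbb E\big[(V_{k+1}(m+s_k\xi)-c)\langle\theta,\xi\rangle\big],
$$

$$
s_k^2\,\partial_\theta^2Q_k(m)=\mathbb E\big[(V_{k+1}(m+s_k\xi)-c)(\langle\theta,\xi\rangle^2-1)\big].
$$

Taking $c=r(m)$ shows that $s_k|g_k|\le10$ and $s_k^2H_k\le15$. Thus the quantities

$$
\bar G_k=s_k\,\mathbb E|g_k(X_k)|,\qquad \bar H_k=s_k^2\,\mathbb E H_k(X_k)
$$

are finite.

**Step 1: Expand along the reference path.** Since $|v_k|\le b_k/2$, we have $\langle g_k,v_k-u_k\rangle\le\Gamma_k-\frac12b_k|g_k|$. Identity (3) and Taylor's theorem give

$$
\mathbb E\,r(X_K)-\mu_u[r]\le\sum_k\Big(\mathbb E\,\Gamma_k(X_k)-\frac\delta2\bar G_k+2\delta^2\bar H_k\Big).
$$

**Step 2: Bound curvature by mean deviation.** Set $Q_K=r$, and define

$$
c_k=\mathbb E[Q_{k+1}(X_{k+1})\mid X_k],\qquad N_k=\mathbb E|V_{k+1}(X_{k+1})-c_k| .
$$

We show that $\bar H_k\le4\Lambda N_k+Ce^{-\Lambda/2}$.

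Condition on $X_k$. Fix a unit vector $\theta$ and a point $m$ with $|m-X_k|\le2b_k$. Put $z=(m-X_k-v_k)/s_k$, so that $|z|\le2.5\delta$. Use the second derivative formula with $c=c_k$, and split the expectation according to the event

$$
E=\big\{\langle\theta,\xi\rangle^2\le2\Lambda,\ \ \langle z,\xi\rangle\le|z|\sqrt{2\Lambda}\big\}.
$$

We have $\mathbb P(E^c)\le3e^{-\Lambda}$ and $|V_{k+1}(m+s_k\xi)-c_k|\le20+s_k|\xi|$. By (8), the latter bound has $L^4$ norm at most $C$. Hölder's inequality with exponents $4,4,2$ bounds the contribution of $E^c$ by $Ce^{-\Lambda/2}$.

On $E$, we have $|\langle\theta,\xi\rangle^2-1|\le2\Lambda$ and $e^{-\langle z,\xi\rangle-|z|^2/2}\ge1/2$. So the contribution of $E$ is at most

$$
4\Lambda\,\mathbb E\Big[|V_{k+1}(m+s_k\xi)-c_k|\,e^{-\langle z,\xi\rangle-|z|^2/2}\Big]
=4\Lambda\,\mathbb E|V_{k+1}(X_k+v_k+s_k\xi)-c_k| .
$$

Neither bound depends on $m$ or $\theta$. Taking the supremum over both and averaging over $X_k$ proves the claim.

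**Step 3: Bound mean deviation by the next gradient.** We use the Gaussian $L^1$ Poincaré inequality [22]: for locally Lipschitz $F$, in any dimension,

$$
\mathbb E|F(\xi)-\mathbb EF(\xi)|\le\sqrt{\pi/2}\;\mathbb E|\nabla F(\xi)| .
$$

It gives $N_{K-1}\le2s_{K-1}$.

For $k<K-1$, put $M(y)=|g_{k+1}(y)|+2b_{k+1}H_{k+1}(y)$. Then $|\nabla Q_{k+1}|\le M(y)$ on the ball of radius $b_{k+1}$ around $y$. In particular, $|V_{k+1}(y)-Q_{k+1}(y)|\le b_{k+1}M(y)$. Applying the Poincaré inequality to $Q_{k+1}$, conditionally on $X_k$, gives

$$
N_k\le\big(b_{k+1}+\sqrt{\pi/2}\,s_k\big)\,\mathbb E M(X_{k+1})
\le2s_{k+1}\,\mathbb E M(X_{k+1})
=2\bar G_{k+1}+4\delta\bar H_{k+1}.
$$

Combining this with Step 2 yields

$$
\bar H_k\le8\Lambda\bar G_{k+1}+16\Lambda\delta\,\bar H_{k+1}+Ce^{-\Lambda/2}\qquad(k<K-1). \tag{9}
$$

**Step 4: Absorb the curvature.** Sum (9), add the bound for $k=K-1$, and use $16\Lambda\delta\le1/2$. This gives

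$$
\sum_k\bar H_k\le16\Lambda\sum_k\bar G_k+16\Lambda s_{K-1}+CKe^{-\Lambda/2}.
$$

Since $128\Lambda\delta^2=\delta/2$, (8) and the choice of $A$ imply

$$
8\delta^2\sum_k\bar H_k\le\frac\delta2\sum_k\bar G_k+\frac\varepsilon8 .
$$

Substituting into Step 1,

$$
\mathbb E\,r(X_K)-\mu_u[r]\le\sum_k\big(\mathbb E\,\Gamma_k(X_k)-6\delta^2\bar H_k\big)+\frac\varepsilon8 .
$$

Finally, $r(x)-\mathbb E\,r(X_K)\le3\varepsilon/8$ by Lemma 2. ∎

### C.4 Completing the Proof

Take $r$ from Lemma 1. In part 2, choose $u'_k=b_kg_k/|g_k|$, with value zero where $g_k=0$. This gives $\sum_k\mathbb E\,\Gamma_k(Y_k)\le0$, so $\Gamma_k(Y_k)=0$ almost surely.

We have $X_0=Y_0$. For $k\ge1$, both $X_k$ and $Y_k$ have positive densities. Hence $\Gamma_k(X_k)=0$ almost surely for every $k$. Lemma 3 now gives $r(x)-\mu_u[r]\le\varepsilon/2$ for all $|x|\le1$. Integrating against $\nu$ and applying part 1 of Lemma 1 proves Theorem 2. ∎

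## Appendix D: Proofs in Parameter Space

**Proof of Theorem 3.** Apply Lemma 1 to the convex set of parameterized generators. Fix $k$ and $|y|\le3$, with $y=0$ if $k=0$. For each $j$ with $p_{kj}(y)>0$, the average

$$
\bar g_j=\frac{\mathbb E[p_{kj}(Y_k)g_k(Y_k)]}{\mathbb E\,p_{kj}(Y_k)}
$$

is well defined. Varying only $w_{kj}$ in part 2 of Lemma 1 gives $\langle\bar g_j,w_{kj}\rangle=b_k|\bar g_j|$.

If $p_{kj}(y')>0$, then $y'+u_k(y')$ lies within $2b_k$ of $y$ and within $3b_k$ of $y+u_k(y)$. Thus $|\bar g_j-g_k(y)|\le3b_kH_k(y)$, and

$$
\langle g_k(y),w_{kj}\rangle\ge b_k|g_k(y)|-6b_k^2H_k(y).
$$

Averaging with the weights $p_{kj}(y)$ gives $\Gamma_k(y)\le6b_k^2H_k(y)$.

For $|y|>3$, we use $\Gamma_k\le2b_k|g_k|\le20\delta\le1$. By Lemma 2, the sum in Lemma 3 is then at most $K^2e^{-\Lambda}\le\varepsilon/2$. Integrating against $\nu$ and applying part 1 of Lemma 1 finishes the proof. ∎

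**Proof of Corollary 1.** We use the Moreau envelope argument of [23]. Constants here may depend on the network. Let $F(w)=\Phi(\mu_w)$ on the compact convex set of weights.

Differentiating the path density twice shows that the maps $w\mapsto\mu_w[\ell]$ have Hessians bounded by one constant $\rho>0$, uniformly over 1-Lipschitz $\ell$. Hence $F+\frac\rho2|\cdot|^2$ is convex. The gradient $G$ at $w$ for an optimal $\ell$ satisfies

$$
F(w')\ge F(w)+\langle G,w'-w\rangle-\tfrac\rho2|w'-w|^2 .
$$

The layers and $\ell$ are Lipschitz, and $Y_1,\dots,Y_K$ have densities. Backpropagation therefore gives a bounded unbiased estimate of $G$.

Let $\hat w$ minimize $F(w')+\rho|w'-w|^2$ over the weights $w'$, and let $M(w)$ be the minimum value. The last display gives $\langle G,w-\hat w\rangle\ge\frac\rho2|w-\hat w|^2$. Using $\hat w_t$ as a competitor in $M(w_{t+1})$, we obtain

$$
\mathbb E M(w_{t+1})\le\mathbb E M(w_t)-\rho^2T^{-1/2}\,\mathbb E|w_t-\hat w_t|^2+O(T^{-1}).
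$$

So the average of $\mathbb E|w_t-\hat w_t|^2$ over $t<T$ tends to zero.

The continuous function $|w-\hat w|$ vanishes only at stationary points. By Theorem 3, it is bounded away from zero on the compact set $\{F\ge\Phi(\nu)+2\varepsilon\}$. Markov's inequality completes the proof. ∎

## Appendix E: Proof of Theorem 4 (Gradient Descent-Ascent)

Let $a_t^*$ maximize $\mu_t[\ell_a]$, and put

$$
q_t=|a_t-a_t^*|,\qquad m_t=\|\mu_{t+1}-\mu_t\|_{L^1},\qquad \Delta_k^t=(u_k^{t+1}-u_k^t)/s_k .
$$

Superscript $t$ on $V,Q,g,\Gamma$ refers to the pair $(u^t,r_t)$. Since $|r_t|\le1$, we have $|V_k^t|\le1$, $s_k|g_k^t|\le1$ and $s_k^2\|\nabla^2Q_k^t\|_{\rm op}\le\sqrt2$.

**Step 1: The generator improves at every input.** The projection inequality and the Hessian bound give

$$
Q_k^t(y+u_k^{t+1}(y))-V_k^t(y)\ge\frac{|\Delta_k^t(y)|^2}{2\eta}.
$$

Let $\tilde V_k$ be the value function of $(u^{t+1},r_t)$. Applying (3) along the process generated by $u^{t+1}$ yields

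$$
\tilde V_k(y)-V_k^t(y)\ge\frac1{2\eta}\,\mathbb E\Big[\sum_{j\ge k}|\Delta_j^t(Y_j)|^2\ \Big|\ Y_k=y\Big]. \tag{10}
$$

For $k=0$ and $y=0$, the expectation is twice the relative entropy of the new path law with respect to the old one. Pinsker's inequality gives $\mu_{t+1}[r_t]-\mu_t[r_t]\ge m_t^2/(2\eta)$.

**Step 2: The discriminator tracks its optimum.** This step follows the standard argument in [24]. Strong concavity gives $q_0\le1/\lambda$ and $|a_{t+1}^*-a_t^*|\le m_t/\lambda$. The ascent step contracts the distance to $a_t^*$ by the factor $1-\lambda$. Thus $q_{t+1}\le(1-\lambda)q_t+m_t/\lambda$, and by convexity

$$
q_{t+1}^2\le(1-\lambda)q_t^2+m_t^2/\lambda^3 .
$$

By Step 1,

$$
\Phi(\mu_{t+1})-\Phi(\mu_t)\le(\mu_{t+1}-\mu_t)[\ell_{a_{t+1}^*}]
\le-\frac{m_t^2}{2\eta}+m_t\Big(q_t+\frac{m_t}\lambda\Big).
$$

Let $\mathcal E_t=\Phi(\mu_t)+q_t^2$. Add the last two inequalities, and use $m_tq_t\le\lambda q_t^2/2+m_t^2/(2\lambda)$ and $\eta=\lambda^3/5$. The result is

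$$
\mathcal E_{t+1}\le\mathcal E_t-\tfrac\lambda2q_t^2 .
$$

Hence $\sum_tq_t^2\le C_\lambda$, and $\sum_{t<T}q_t\le C_\lambda\sqrt T$.

**Step 3: Every layer becomes nearly stationary.** We have $\|r_{t+1}-r_t\|_\infty\le|a_{t+1}-a_t|\le2q_t$. By (10), for every $k$ and $y$,

$$
V_k^{t+1}(y)\ge V_k^t(y)+\frac{|\Delta_k^t(y)|^2}{2\eta}-2q_t .
$$

Summing over $t$ gives $\sum_{t<T}|\Delta_k^t(y)|^2\le C_\lambda\sqrt T$.

For $|v|\le b_k$, the projection inequality also gives

$$
\langle g_k^t,v-u_k^t\rangle
\le\langle g_k^t,u_k^{t+1}-u_k^t\rangle+\frac{\langle u_k^{t+1}-u_k^t,\ v-u_k^{t+1}\rangle}{\eta s_k^2}
\le\Big(1+\frac{2\delta}\eta\Big)|\Delta_k^t| .
$$

Maximizing over $v$ and applying Cauchy–Schwarz in $t$, we find that for every $k$ and $y$,

$$
\frac1T\sum_{t<T}\Gamma_k^t(y)\le C_\lambda T^{-1/4}.
$$

**Step 4: Apply the main inequality.** Since $\Phi(\mu_t)\le\mu_t[\ell_{a_t}]+q_t$ and $\Phi(\nu)\ge\nu[\ell_{a_t}]$,

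$$
\mathcal E_t-\Phi(\nu)\le\nu[r_t]-\mu_t[r_t]+q_t+q_t^2 .
$$

The reference paths in Lemma 3 do not depend on $t$. We may therefore integrate that lemma against $\nu$, average over $t<T$, and use Step 3. As $\mathcal E_t$ is non-increasing,

$$
\Phi(\mu_T)\le\frac1T\sum_{t<T}\mathcal E_t\le\Phi(\nu)+\frac\varepsilon2+C_\lambda K\,T^{-1/4}.\qquad∎
$$
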